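# Max $K$-armed bandit without tail assumptions: all but the few largest rewards can be learned

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the max $K$-armed bandit when nothing is assumed about the reward distributions. It is known that no strategy can then keep up with the largest reward of the best arm. We show that this obstruction is confined to the very top of the sample. For any increasing function of the ranked rewards, a learner with $n+d$ pulls can match a clairvoyant oracle that has $n$ pulls and forfeits its $r$ largest rewards. The optimal trade-off is $rd\asymp Kn$, up to an iterated logarithm, for quasi-concave objectives, and $rd^2\asymp Kn^2$ in general. We also reduce extreme bandits to classical ones without choosing a threshold. As an application, when the hazard rates of the arms are within a factor $\kappa$ of each other, learning slows down the search for the maximum by a factor of exact order $K^{1-1/\kappa}$.

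## 1 Introduction

In a multi-armed bandit problem, a learner faces $K\ge2$ arms with unknown distributions $\nu_1,\dots,\nu_K$ on $[0,\infty)$. A strategy $\pi$ pulls one arm per round, using past observations and possibly randomization. The $i$-th pull of arm $k$ pays an independent reward $X_{k,i}\sim\nu_k$, and $T_k$ denotes the number of pulls of that arm. The classical problem scores a strategy by the sum of its rewards. The *max $K$-armed bandit*, or *extreme bandit*, scores it by the largest one (Cicirello and Smith, 2005).

The known no-regret guarantees for the second problem restrict the tails. Carpentier and Valko (2014) and Achab et al. (2017) assume second-order Pareto arms. The latter also relate the two problems by censoring the rewards below a threshold, but their threshold depends on the unknown distributions, and they leave its tuning open. Bhatt et al. (2021) and Baudry et al. (2022) give distribution-free algorithms whose guarantees require a dominating arm and a horizon that is large for the instance. Some restriction is unavoidable: for every strategy, there is an instance on which it is asymptotically $K$ times slower than the best arm along a sequence of horizons (Nishihara et al., 2016).

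We ask how much of the sample this impossibility affects. To cover the maximum, the sum and everything in between, we describe samples by counting functions. For $x>0$, put
$$p_k(x)=\mathbb P(X_{k,1}\ge x),\qquad N_{k,s}(x)=\#\{i\le s:X_{k,i}\ge x\},\qquad \hat p_{k,s}=N_{k,s}/s .$$
A *profile* is a function $N(x)=\mu_N([x,\infty))$, where $\mu_N$ is a finite measure on $(0,\infty)$. It is *simple* if $\mu_N$ has finite support. An *objective* is a measurable map $U$ from profiles to $[-\infty,\infty]$ that is nondecreasing for the pointwise order. Every increasing function of the ranked rewards defines an objective, by applying it to the sample with counting function $\lfloor N\rfloor$.

We call $U$ *quasi-concave* if $U(\lambda N+(1-\lambda)N')\ge\min\{U(N),U(N')\}$ for all simple $N,N'$ and $\lambda\in[0,1]$. Examples are the $m$-th largest reward $\sup\{x:N(x)\ge m\}$ (with $\sup\emptyset=0$), the sum $\int\min(N,m)\,dx$ of the $m$ largest rewards, and the total reward $\int N\,dx$. The best posted-price revenue $\sup_x xN(x)$ is not quasi-concave.

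Deleting the $r$ largest rewards turns $N$ into $(N-r)_+$. We give the learner $n+d$ pulls and compare
$$G^\pi=U\Big(\sum_kN_{k,T_k}\Big)\qquad\text{with}\qquad G^*=\max_{n_1+\dots+n_K=n}U\Big(\Big(\sum_kN_{k,n_k}-r\Big)_+\Big).$$
The oracle behind $G^*$ sees all the $X_{k,i}$ before allocating its pulls. It is therefore at least as good as the best arm, or any adaptive strategy that knows the distributions, subject to the same deletion.

**Definition 1.** Let $u^*$ be the largest median of $G^*$, and let $\delta\in(0,1/4]$. A strategy with $n+d$ pulls is *$(d,r,\delta)$-competitive* for $U$ if $\mathbb P(G^\pi<u^*)\le\delta$ for all distributions $\nu_1,\dots,\nu_K$.

Our first contribution determines when such strategies exist.

| Objectives | Sufficient (Section 3) | Necessary (Section 4) |
|---|---|---|
| Quasi-concave | $rd\gtrsim Kn\log\frac{\log(4n/d)}{\delta}$ | $rd\gtrsim Kn\log\frac1\delta+n\log\log\frac{4n}{d}$ |
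| Arbitrary | $rd^2\gtrsim Kn^2\log\frac1\delta$ | $rd^2\gtrsim Kn^2\log\frac1\delta$ |

*Table 1. Trade-offs between extra pulls and forfeited rewards. Necessity refers to the worst objective of each class, for small $\delta$ and in the ranges given in Section 4.*

No moment, gap or dominating arm is needed, and $U$ need not be continuous. With a fixed percentage of extra pulls and a fixed confidence, only $O(K)$ rewards are forfeited, however large $n$ is. The slower trade-off is necessary for *every* homogeneous objective that is not quasi-concave.

Our second contribution is a reduction to classical bandits that needs no threshold. A single index strategy has regret at most $2\sqrt{Kn}+2K$ for sums of rewards in $[0,1]$. For the $m$-th largest reward, with arbitrary arms, it is slower than the oracle by a factor $(1+\sqrt{K\log(1/\delta)/m})^2$. Hence the factor $K$ of Nishihara et al. disappears once $m\gg K$. Two results on the maximum itself follow.

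Bandits with general objectives have been studied under regularity conditions. Agrawal and Devanur (2014) treat Lipschitz concave functions of bounded vectors, Cassel et al. (2018) treat risk criteria with a modulus of continuity, and Szörényi et al. (2015) treat quantiles. We borrow the averaging of optimistic plans from the first of these works. The removal of $\log K$ factors is inspired by Audibert and Bubeck (2009), and committing to a random past decision by Bubeck et al. (2011). Our three lower bounds adapt, respectively, the rare large reward of Hadiji and Stoltz (2023), the multiscale argument of Farrell (1964), and the wasted exploration behind the $n^{2/3}$ rate of Ozbay and Kamble (2020). Fractional powers of $K$ arise for a related reason in improving bandits (Blum et al., 2025; Li, 2026).

Section 2 gives the deviation bounds used by the two algorithms of Section 3. Section 4 contains the lower bounds and Section 5 the reduction. Three proofs are in the Appendix. Throughout, $c$ and $C$ are positive absolute constants whose values may change.

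## 2 Empirical tails: deviations uniform in level and sample size

The learner knows neither which reward levels will matter nor how often each arm will be pulled. We therefore control both at once. The arm index is omitted in this section.

**Theorem 1 (Uniform deviation bounds).** *Let $\varepsilon\in(0,1]$, $\rho>0$ and $L\ge1$.*

*(i) Let $\zeta$ be the smallest number in $[1,\infty]$ such that*
$$|\hat p_s-p|\le\zeta\sqrt{L(p+\rho)/s}+\varepsilon(p+\rho)\tag{1}$$
*at all levels $x$ and for all $s\ge L/\rho$. Then $\mathbb P(\zeta>z)\le C\log^2(4/\varepsilon)\,e^{-zL/48}$ for $z\ge1$.*

*(ii) Let $\xi(s)=\sup_{t\ge s}\sup_x\{|\hat p_t(x)-p(x)|-\varepsilon p(x)\}$. Then $\mathbb P(\xi(s)>a)\le Ce^{-\varepsilon sa/48}$ for $a>0$.*

*Proof.* Fix $P>0$ and let $D_s=\sup_{x:\,p(x)\le P}|N_s(x)-sp(x)|$, which is a submartingale in $s$. The number $J$ of the first $s$ rewards that lie in the half-line $\{x:p(x)\le P\}$ is binomial with mean at most $sP$.

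We apply symmetrization and Lévy's inequality (Ledoux and Talagrand, 1991). Given the rewards, the symmetrized supremum is at most the largest absolute value of a simple random walk with $J$ steps. Hence, for $0\le\lambda\le1$,
$$\mathbb Ee^{\lambda D_s}\le4\,\mathbb E[\cosh(2\lambda)^J]\le4e^{3sP\lambda^2}.$$
Doob's inequality with $\lambda=\min\{1,v/(6SP)\}$ gives
$$\mathbb P\Big(\max_{s\le S}D_s\ge v\Big)\le4\exp\Big(-\min\Big\{\frac v2,\frac{v^2}{12SP}\Big\}\Big).\tag{2}$$

For (i), take integers $i,j\ge0$ with $i+j=h$. Consider the pairs $(s,x)$ with $s\rho/L\in[2^i,2^{i+1})$ and $(p+\rho)/\rho\in[2^j,2^{j+1})$. If (1) fails there with $z$ in place of $\zeta$, then $|N_s-sp|\ge L(z2^{h/2}+\varepsilon2^h)$. Applying (2) with $SP=4L2^h$ and summing,
$$\mathbb P(\zeta>z)\le4e^{-zL/48}\sum_{h\ge0}(h+1)e^{-\varepsilon2^{h/2}/48}\le C\log^2(4/\varepsilon)\,e^{-zL/48}.$$

For (ii), use the cells $t/s\in[2^i,2^{i+1})$ and $1+\varepsilon p/a\in[2^j,2^{j+1})$. Now (2) applies with $v=2^hsa$ and $SP=4v/\varepsilon$, and gives the bound $4\sum_h(h+1)\exp(-2^h\varepsilon sa/48)$. This proves the claim when $\varepsilon sa\ge48$. Otherwise the claim is trivial for $C\ge e$. ∎

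## 3 The ExtremeStock and ExtremeCommit algorithms

### 3.1 Notation and preliminaries

Let $1\le r,d\le n$ be integers, and set
$$\varepsilon=\frac d{1000n},\qquad\rho=\frac r{1000n},\qquad L=C_0\log\frac{\log(4/\varepsilon)}\delta,\qquad s_0=\Big\lceil\frac L\rho\Big\rceil .$$
Let $\zeta_k$ and $\xi_k$ be the variables of Theorem 1 for arm $k$. We choose the absolute constant $C_0\ge1$ so that $\mathbb E[\zeta_k^6-1]\le\delta/3$. By Markov's inequality, for each fixed probability vector $w$, the event
$$\mathcal E(w)=\Big\{\sum_kw_k\zeta_k^6\le2\Big\}$$
has probability at least $1-\delta/3$. Write $\mathcal E_0$ for this event when $w$ is uniform.

For $C$ large enough, the hypothesis of either theorem in this section implies
$$KL/\rho\le\varepsilon n,\tag{3}$$
which we now assume. In particular $K\le\varepsilon n$ and $Ks_0\le2\varepsilon n$. We use three slightly enlarged horizons:
$$H_1=\lfloor(1+7\varepsilon)n\rfloor,\qquad H_2=\Big\lceil\frac{H_1}{1-\varepsilon}\Big\rceil\le(1+10\varepsilon)n,\qquad H_3=\frac{1+\varepsilon}{1-\varepsilon}H_2\le(1+13\varepsilon)n.$$
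Let $\mathcal W$ be the finite set of probability vectors whose entries are multiples of $1/H_1$. Define the deterministic value
$$\bar u=\max_{w\in\mathcal W}U\Big(\Big(H_1\sum_kw_kp_k-\frac r2\Big)_+\Big),$$
and fix a maximizer $w^*$.

**Lemma 1 (Clairvoyant oracle).** *On $\mathcal E_0$ we have $G^*\le\bar u$. Consequently $u^*\le\bar u$.*

*Proof.* Take any allocation $(n_k)$ of $n$ pulls, and put $s=n_k+s_0$. Since
$$\zeta_k\sqrt{Ls(p_k+\rho)}\le\rho s+\zeta_k^2L(p_k+\rho)/\rho,$$
inequality (1) gives
$$N_{k,n_k}\le N_{k,s}\le a_k(p_k+\rho),\qquad a_k=\big\lceil(1+\varepsilon)(n_k+s_0)+\zeta_k^2L/\rho\big\rceil .$$
On $\mathcal E_0$, (3) yields $\sum_ka_k\le H_1$. As $\rho H_1\le r/2$, we obtain $\sum_kN_{k,n_k}-r\le\sum_ka_kp_k-r/2$, and the first claim follows by monotonicity. The second holds because $\mathbb P(\mathcal E_0)>1/2$. ∎

It remains to reach the value $\bar u$.

### 3.2 ExtremeStock: quasi-concave objectives

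Ordinary optimism fails here, because an upper confidence bound on a tail allows arbitrarily large unseen rewards. We use instead a *quote*, which is optimistic only after trimming. For $s\ge s_0$, let
$$q_{k,s}=\Big(\hat p_{k,s}+\rho\Big(\frac{L(\hat p_{k,s}+\rho)}{\rho^2s}\Big)^{3/4}-13\rho\Big)_+ .$$
This is a nondecreasing function of $\hat p_{k,s}$ that vanishes with it, so it is a simple profile. The exponent is above $1/2$ so that the bonus covers the noise, and below $1$ so that its cumulative cost has no logarithm.

The algorithm plans with the quotes, but it books a quote only when the rewards already collected cover it. Below, $D_k$ is the profile booked from arm $k$ and $\ell_k$ is the weight booked.

> **Algorithm 1: ExtremeStock**
>
> Start with $D_k=0$ and $\ell_k=0$ for all $k$. Repeat $H_2$ times:
> 1. For each $k$, pull arm $k$ until $T_k\ge s_0+\ell_k$ and $N_{k,T_k}\ge D_k+q_{k,T_k}$ at every level.
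> 2. Choose $w\in\mathcal W$ maximizing $U(H_2\sum_kw_kq_{k,T_k})$.
> 3. For each $k$, add $w_kq_{k,T_k}$ to $D_k$ and $w_k$ to $\ell_k$.

The strategy stops if it exhausts its $n+d$ pulls, and spends any leftover pulls arbitrarily. The next lemma, proved in the Appendix, concerns the run without this cap.

**Lemma 2 (Quotes).** *For every arm $k$:*

*(i) $q_{k,s}\ge(1-\varepsilon)p_k-78\zeta_k^6\rho$ for all $s\ge s_0$;*

*(ii) $T_k\le(1+4\varepsilon)\ell_k+102\zeta_k^2L/\rho$ at all times.*

**Theorem 2.** *Let $U$ be quasi-concave, and suppose that*
$$rd\ge CKn\log\frac{\log(4n/d)}\delta .$$
*Then ExtremeStock is $(d,r,\delta)$-competitive. Moreover, $\mathbb P(G^\pi\ge G^*)\ge1-\delta$ for all distributions.*

*Proof.* We work on $\mathcal E_0\cap\mathcal E(w^*)$. By Lemma 2(ii) and (3), the number of pulls is at most $(1+4\varepsilon)H_2+204\varepsilon n\le n+d$, so the run is completed.

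By Lemma 2(i), at every step,
$$H_2\sum_kw_k^*q_{k,T_k}\ge\Big(H_1\sum_kw_k^*p_k-156\rho H_2\Big)_+\ge\Big(H_1\sum_kw_k^*p_k-\frac r2\Big)_+ .$$
Each of the $H_2$ profiles selected in step 2 thus has value at least $\bar u$. Their average is $\sum_kD_k$, so $U(\sum_kD_k)\ge\bar u$ by quasi-concavity. Step 1 ensures $N_{k,T_k}\ge D_k$, hence $G^\pi\ge\bar u$. Lemma 1 concludes. ∎

### 3.3 ExtremeCommit: arbitrary objectives

Without quasi-concavity, an average of good plans can be bad, so the learner must settle on one plan. Let $s_1=\lceil\varepsilon n/K\rceil$.

> **Algorithm 2: ExtremeCommit**
> 1. Pull each arm $s_1$ times.
> 2. For $t=1,\dots,Ks_1$, let $T_k^t$ be the current counts. Choose $w^t\in\mathcal W$ maximizing $U\big((H_2\sum_kw_k\hat p_{k,T_k^t}-r/4)_+\big)$, and pull an arm $I_t$ drawn from $w^t$.
> 3. Draw $\tau$ uniformly in $\{1,\dots,Ks_1\}$. Pull each arm $k$ a further $\lceil H_3w_k^\tau\rceil$ times.

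**Theorem 3.** *Let $U$ be any objective, and suppose that $rd^2\ge CKn^2\log(1/\delta)$. Then ExtremeCommit is $(d,r,\delta)$-competitive. Moreover, $\mathbb P(G^\pi\ge G^*)\ge1-\delta$ for all distributions.*

*Proof.* The algorithm makes at most $2Ks_1+H_3+K\le n+d$ pulls. Put $\theta=\varepsilon\rho s_1/48$, so that $\theta\ge c\,rd^2/(Kn^2)\ge1$. By Theorem 1(ii),
$$\mathbb E(\xi_k(s)-\rho)_+\le C\rho\,e^{-\theta s/s_1}\qquad(s\ge s_1).\tag{4}$$

The arm $I_t$ has law $w^t$ even conditionally on the past and on all the $X_{k,i}$. Each pair $(k,s)$ occurs at most once as $(I_t,T_{I_t}^t)$. Therefore
$$\mathbb E\sum_kw_k^\tau\big(\xi_k(T_k^\tau)-\rho\big)_+\le\frac1{Ks_1}\sum_k\sum_{s\ge s_1}\mathbb E(\xi_k(s)-\rho)_+\le C\rho\,e^{-\theta}.$$
By this bound, (4) and Markov's inequality, with probability at least $1-Ce^{-\theta}\ge1-\delta/2$,
$$\sum_kw_k^*\xi_k(s_1)\le2\rho\qquad\text{and}\qquad\sum_kw_k^\tau\xi_k(T_k^\tau)\le2\rho .$$

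The first inequality gives
$$H_2\sum_kw_k^*\hat p_{k,T_k^\tau}-\frac r4\ge H_1\sum_kw_k^*p_k-\frac r2,$$
so the maximum computed at step $\tau$ is at least $\bar u$. The final counts satisfy $T_k\ge\max\{T_k^\tau,H_3w_k^\tau\}$. Comparing both $\hat p_{k,T_k}$ and $\hat p_{k,T_k^\tau}$ with $p_k$, we get
$$N_{k,T_k}\ge H_3w_k^\tau\hat p_{k,T_k}\ge w_k^\tau\big(H_2\hat p_{k,T_k^\tau}-(H_2+H_3)\xi_k(T_k^\tau)\big).$$
Sum over $k$ and use $2\rho(H_2+H_3)\le r/4$. The collected profile dominates the one selected at step $\tau$, so $G^\pi\ge\bar u$. Lemma 1 concludes. ∎

## 4 Lower bounds for all strategies

In every construction below, $u^*$ is bounded from below by pulling a single arm. The results thus also hold against the usual single-arm oracle.

**Theorem 4 (Quasi-concave objectives).** *Let $1\le r\le d\le n/4$.*

*(i) If some strategy is $(d,r,\delta)$-competitive for the total reward, then $rd\ge\frac{Kn}{32}\log\frac1{4\delta}$.*

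*(ii) Suppose that $rd\ge n$. If every quasi-concave objective admits a $(d,r,1/10)$-competitive strategy, then $rd\ge cn\log\log(4n/d)$.*

*Proof.* Part (ii) is proved in the Appendix. For (i), let arm 1 always pay $1$ and the other arms $0$. Then $u^*=n-r$. With probability at least $1/2$, arms $2,\dots,K$ therefore receive at most $d+r\le2d$ pulls in total. In that case at least half of them receive at most $s=\lfloor4d/(K-1)\rfloor$ pulls. Hence $\mathbb P(T_k\le s)\ge1/4$ for some $k\ge2$.

Now let this arm pay $2n$ with probability $\lambda=(r+1)/n\le1/2$, and $0$ otherwise. A binomial law with integer mean has that mean as a median, so $u^*\ge2n$. Suppose that the first $s$ rewards of arm $k$ vanish and that the original run has $T_k\le s$. Then the two runs coincide, and $G^\pi\le n+d<2n$. These two events are independent, so
$$\delta\ge\tfrac14(1-\lambda)^s\ge\tfrac14e^{-32rd/(Kn)}.\qquad∎$$

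In this range and for $\delta\le1/10$, Theorem 2 is thus optimal up to a constant whenever $\delta\le1/\log(4n/d)$ or $K$ is bounded.

Call $U$ *homogeneous* if it is finite on simple profiles and $U(tN)=tU(N)$ for such profiles and all $t\ge0$. The following lemma is proved in the Appendix.

**Lemma 3.** *Let $U$ be homogeneous and not quasi-concave. There are $\gamma>0$ and simple profiles $a,b$, positive on the same set, such that $U(a)=U(b)=1$ and*
$$U(sa+tb)\le s+t-\gamma\min(s,t)\qquad(s,t\ge0).$$

**Theorem 5 (Necessity of quasi-concavity).** *Let $U$ be homogeneous and not quasi-concave. There is $c_U>0$ with the following property. If $rd\ge n$, $r\le c_Ud$, $d\le n/16$, and some strategy is $(d,r,\delta)$-competitive for $U$, then*
$$rd^2\ge c_UKn^2\log\frac1{16\delta}.$$

*Proof.* Let $\eta=d/n$ and $\lambda=Br/d$, where $B$ is a large constant depending on $a$ and $b$. Choose $c_U$ so that $\lambda a$ and $\lambda b$ are at most $1/4$. Under the null instance $\mathbb P_0$, set $p_1=\lambda b$ and $p_k=(1-8\eta)\lambda a$ for $k\ge2$. The instance $\mathbb P_k$ differs only in that $p_k=(1+8\eta)\lambda a$.

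All profiles involved jump at a fixed finite set of levels. We have $\eta n\lambda=Br$ and $\eta^2n\lambda\ge B$. For large $B$, Chebyshev's inequality at these levels shows that, for any arm $j$ of these instances, $(N_{j,n}-r)_+\ge(1-2\eta)np_j$ with probability at least $1/2$. Hence
$$u^*\ge(1-2\eta)n\lambda\ \text{ under }\mathbb P_0,\qquad u^*\ge(1-2\eta)(1+8\eta)n\lambda>(1+\eta)^2n\lambda\ \text{ under }\mathbb P_k.\tag{5}$$

Consider the learner under $\mathbb P_0$. At each jump level, $\sum_j(N_{j,T_j}-T_jp_j)$ is the final value of a martingale with variance $O(n\lambda)$, while $\sum_jT_jp_j=\Omega(n\lambda)$. The implied constants depend only on $a$ and $b$. For large $B$, we thus have $\sum_jN_{j,T_j}\le(1+\eta)\sum_jT_jp_j$ with probability at least $0.9$. Writing $T=\sum_{k\ge2}T_k$, Lemma 3 then gives
$$G^\pi\le(1+\eta)\lambda\big[n+d-8\eta T-\gamma\min\{T_1,(1-8\eta)T\}\big]\le(1+\eta)^2n\lambda .$$

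If also $G^\pi\ge u^*$, then (5) implies $8\eta T+\gamma\min\{T_1,(1-8\eta)T\}\le4d$. This forces $T\le n/2$, and in turn $T\le8d/\gamma$. All of this holds with probability at least $1/2$. As in Theorem 4, there is therefore $k\ge2$ such that
$$E=\{T_k\le s,\ G^\pi\le(1+\eta)^2n\lambda\},\qquad s=\Big\lfloor\frac{16d}{\gamma(K-1)}\Big\rfloor,$$
satisfies $\mathbb P_0(E)\ge1/4$. By (5), $\mathbb P_k(E)\le\delta$.

The event $E$ involves only the first $s$ rewards of arm $k$. The $\chi^2$-divergence of the null law of this arm from its alternative law is at most $512\eta^2\lambda\max a$. By the Cauchy–Schwarz inequality,
$$\tfrac1{16}\le\mathbb P_0(E)^2\le\mathbb P_k(E)(1+\chi^2)^s\le\delta\exp\big(C_U\,rd^2/(Kn^2)\big),$$
where $C_U$ depends only on $U$. ∎

Homogeneous objectives thus split into two classes. For fixed $K$ and small fixed $\delta$, the least achievable $d+r$ is $O(\sqrt{n\log\log n})$ if $U$ is quasi-concave, and of exact order $n^{2/3}$ otherwise.

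## 5 A reduction to classical bandits without a threshold

### 5.1 The ExtremeIndex algorithm

Call $U$ *level-additive* if, for each $u$, there are a constant $c_u$ and a nondecreasing function $\phi_u$ with $\phi_u(0)=0$ such that
$$U(N)\ge u\iff\int\phi_u\,d\mu_N\ge c_u .$$
Reaching the value $u$ is then a classical bandit problem with rewards $\phi_u(X)$. The total reward and the censored sums of Achab et al. (2017) are level-additive. So is the $m$-th largest reward, with $\phi_u=\mathbf 1_{[u,\infty)}$ and $c_u=m$ for $u>0$.

The relevant $u$ is unknown. The following strategy handles all values of $u$ at once, by treating the first $s_0$ pulls of each arm as free. In this section $s_0\ge1$ is an arbitrary integer.

> **Algorithm 3: ExtremeIndex**
> 1. Pull each arm $s_0+1$ times.
> 2. For $n$ further rounds, pull an arm maximizing $U\big(\frac n{T_k-s_0}N_{k,T_k}\big)$.

**Theorem 6.** *Let $U$ be level-additive. For all distributions, every arm $k$ and every real $r>0$, ExtremeIndex satisfies*
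$$\mathbb P\big(G^\pi<U((np_k-r)_+)\big)\le e^{-rs_0/n}.$$

*Proof.* Let $u=U((np_k-r)_+)$. The first step resembles the prevailing-charge argument of Weber (1992). Suppose that the index of arm $k$ never falls below $u$. Let $n_j$ count the pulls of arm $j$ in the second phase. If $n_j>0$, then its index at the last of these pulls was $U(\frac n{n_j}N_{j,s_0+n_j})\ge u$. The set $\{U\ge u\}$ is convex, so averaging with weights $n_j/n$ gives $G^\pi\ge u$.

We now bound the probability that the index of arm $k$ falls below $u$. Put $\rho=r/n$, which we may assume is less than $1$. Write $X_{k,i}=Q(V_i)$ with $V_i$ uniform on $(0,1)$ and $Q(v)=\sup\{x:p_k(x)\ge v\}$. Let
$$\mu=\mathbb E[\phi_u(Q(V_1))\mathbf 1\{V_1>\rho\}].$$
The definition of $u$ gives $n\mu\ge c_u$. If $\mu=0$ there is nothing to prove. Otherwise set $v=\phi_u(Q(\rho))>0$ and $a=\mu/v$. The variables $Y_i=\min\{\phi_u(X_{k,i})/v,1\}$ lie in $[0,1]$ and have mean $a+\rho$.

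An index below $u$ requires $\sum_{i\le s}(a-Y_i)>as_0$ for some $s$. With $\lambda=\rho/a$, convexity and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$ give
$$\mathbb Ee^{\lambda(a-Y_i)}\le e^\rho\big(1-(a+\rho)(1-e^{-\lambda})\big)\le e^\rho(1-\rho)\le1 .$$
The maximal inequality for nonnegative supermartingales bounds the probability by $e^{-\lambda as_0}=e^{-\rho s_0}$. ∎

For the sum of rewards in $[0,1]$, integrating over $r$ bounds the classical expected regret by $K(s_0+1)+n/s_0$. This is at most $2\sqrt{Kn}+2K$ for $s_0=\lceil\sqrt{n/K}\rceil$.

For the $m$-th largest reward, the index of arm $k$ is its $\lceil m(T_k-s_0)/n\rceil$-th largest observation.

**Corollary 1.** *Let $m\ge1$, $H>0$ and $\beta=\sqrt{K\log(1/\delta)/m}$. There is a strategy with at most $H+2K+1$ pulls that has the following property for all distributions. For each level $x$ with $H\max_kp_k(x)\ge(1+\beta)^2m$, it collects $m$ rewards of at least $x$ with probability at least $1-\delta$.*

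*Proof.* Run ExtremeIndex with $n=\lceil H/(1+\beta)\rceil$ and $s_0=\lceil\beta H/((1+\beta)K)\rceil$. For the maximizing arm $k$, take $r=np_k(x)-m$. Then $r/n\ge\beta(1+\beta)m/H$, so $rs_0/n\ge\beta^2m/K=\log(1/\delta)$. ∎

An oracle that knows $x$ and the distributions needs $m/\max_kp_k(x)$ pulls on average. Apart from $2K+1$ pulls, learning therefore costs a factor $(1+\beta)^2$.

### 5.2 Back to the maximum

Tail assumptions are now needed only to pass from the $m$-th largest reward to the largest one, which we denote by $M$.

**Lemma 4.** *Let $x\ge u$ and $\theta\in[0,1]$. Suppose that, with probability at least $1-\delta$, a strategy collects $m$ rewards of at least $u$ from arms with $p_k(x)\ge\theta p_k(u)$. Then $\mathbb P(M\ge x)\ge(1-\delta)(1-e^{-m\theta})$.*

*Proof.* View the first $m$ such rewards as trials, each succeeding if it reaches $x$. Given the past, each succeeds with probability at least $\theta$. If there are fewer than $m$, complete them with independent trials of success probability $\theta$. Some trial succeeds with probability at least $\sigma=1-(1-\theta)^m$, and some added trial succeeds with probability at most $\delta\sigma$. ∎

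First-order regular variation then suffices for an arbitrarily small relative expected regret. No second-order condition is used, and the best arm may change infinitely often with the horizon.

**Corollary 2.** *Suppose that each $p_k$ is regularly varying with index $-\alpha_k<-1$. Let $V_H$ be the largest expected maximum attainable in at most $H+2K+1$ pulls with known distributions. For fixed $m$ and $\delta$, the strategy of Corollary 1 satisfies*
$$\liminf_{H\to\infty}\mathbb E[M]/V_H\ge1-\delta-2\beta .$$

*Proof.* The function $p=\max_kp_k$ is regularly varying with index $-\alpha$, where $\alpha=\min_k\alpha_k$. Choose $b_H$ with $Hp(b_H)\to1$. The expected maximum of $H$ independent draws from $p$ is asymptotic to $\Gamma(1-1/\alpha)b_H$ (Resnick, 1987, Proposition 2.1). Since $p$ dominates every arm, $V_H\le(1+o(1))\Gamma(1-1/\alpha)b_H$.

Fix $\lambda>(1+\beta)^2$ and let $u=(\lambda m)^{-1/\alpha}b_H$. Corollary 1 applies at level $u$ for large $H$. With probability tending to one, no arm with $\alpha_k>\alpha$ reaches $u$. For the other arms, $p_k(yb_H)/p_k(u)\to y^{-\alpha}/(\lambda m)$. Hence
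$$\liminf_H\mathbb P(M\ge yb_H)\ge(1-\delta)(1-e^{-y^{-\alpha}/\lambda}),$$
by Lemma 4 if $yb_H\ge u$, and directly otherwise. By Fatou's lemma, the lower limit of the ratio is at least $(1-\delta)\lambda^{-1/\alpha}$. Let $\lambda\downarrow(1+\beta)^2$. ∎

Finally, call the arms *$\kappa$-comparable*, for $\kappa\ge1$, if the $p_k$ are continuous and positive, $p_k(0+)=1$, and
$$p_j(x)/p_j(u)\ge\big(p_k(x)/p_k(u)\big)^\kappa\qquad\text{for all }j,k\text{ and }u\le x .$$
For arms with densities, this says that their hazard rates are within a factor $\kappa$ of each other. Let $x_n$ be the largest level that some arm reaches in $n$ pulls with probability at least $1/2$.

**Theorem 7 (Comparable hazard rates).** *Let $n\ge K$.*

*(i) Some strategy with at most $27K^{1-1/\kappa}n$ pulls satisfies $\mathbb P(M\ge x_n)\ge0.7$ on every $\kappa$-comparable instance.*

*(ii) Every strategy with at most $K^{1-1/\kappa}n/10$ pulls satisfies $\mathbb P(M\ge x_n)\le0.2$ on some $\kappa$-comparable instance.*

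*Proof.* (i) Use Corollary 1 with $m=K$, $\delta=e^{-2}$ and $H=24K^{1-1/\kappa}n$, so that $(1+\beta)^2\le6$. Some arm has $p_k(x_n)\ge1/(2n)$. Choose $u$ with $p_k(u)=6K/H$. If $u\ge x_n$, we are done. Otherwise every arm $j$ satisfies
$$p_j(x_n)/p_j(u)\ge(2K^{-1/\kappa})^\kappa\ge2/K,$$
and Lemma 4 gives $\mathbb P(M\ge x_n)\ge(1-e^{-2})^2>0.7$.

(ii) Put $\lambda=K^{1/\kappa}/n\le1$, so that the budget is at most $K/(10\lambda)$. First give every arm the tail $y^{-2\kappa}$ on $[1,\infty)$. Define $u$ and $x$ by $u^{-2\kappa}=\lambda$ and $x^{-2\kappa}=\lambda/K$. The strategy reaches $x$ with probability at most $1/10$. The arm $k$ with the fewest expected pulls yields a reward of at least $u$ with probability at most $1/10$.

Now change the tail of arm $k$ to $\lambda(y/u)^{-2}$ for $y\ge u$. The new instance is $\kappa$-comparable and has $p_k(x)=1/n$, so $x_n\ge x$. The two runs can be coupled to agree until arm $k$ reaches $u$. Hence $\mathbb P(M\ge x_n)\le1/5$. ∎

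## 6 Conclusion

Without any assumption on the arms, every increasing objective can be learned once the oracle gives up its few largest rewards. Quasi-concavity decides how many must be given up: about $Kn/d$ with it, and $Kn^2/d^2$ without it. Tail conditions enter the max $K$-armed bandit only in the last step, from a high order statistic to the maximum.

One gap remains. For quasi-concave objectives at constant confidence, the iterated logarithm is multiplied by $K$ in the upper bound but not in the lower bound. Our strategies also use the horizon, and the first two require an offline maximization of $U$ whose computational cost we have not studied.

## A Appendix

### A.1 Proof of Lemma 2

Drop the index $k$ and fix a level $x$. Put $a=p+\rho$, $\hat a=\hat p_s+\rho$, $y=La/(\rho^2s)$ and $\hat y=L\hat a/(\rho^2s)$. For $s\ge s_0$, inequality (1) reads
$$|\hat a-a|\le\zeta\rho\sqrt y+\varepsilon a\le\zeta\sqrt{\rho a}+\varepsilon a .$$
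Since $\rho\le a$, this gives $\hat y\le3\zeta y$. If $a\ge\hat a$, it also gives $(1-\varepsilon)a\le2\zeta\sqrt{a\hat a}$, because $\rho\le\hat a$. Hence $\sqrt y\le4\zeta\sqrt{\hat y}$ in all cases.

(i) It follows that
$$q_s\ge(1-\varepsilon)p-14\rho-\rho\big(4\zeta^2\hat y^{1/2}-\hat y^{3/4}\big).$$
The last bracket is negative unless $\hat y^{1/2}\le16\zeta^4$, so it is at most $64\zeta^6$.

(ii) Let $\sigma=\zeta^2La/\rho^2$, and define $g(s)=\rho(\sigma/s)^{3/4}$ for real $s>0$. We have $\zeta\rho\sqrt y\le\rho+g(s)$ and $\rho\hat y^{3/4}\le3g(s)$. Thus, for integers $s\ge s_0$,
$$|\hat p_s-p|\le\varepsilon p+2\rho+g(s),\qquad q_s\le\big((1+\varepsilon)p-11\rho+4g(s)\big)_+ .\tag{6}$$

Suppose that the arm is about to be pulled, with count $s$ and booked weight $\ell$. It suffices to show that
$$s\le(1+4\varepsilon)(\ell+1)+99\zeta^2L/\rho .\tag{7}$$
This is clear if $s<s_0+\ell$. Otherwise $N_s<D+q_s$ at some level, which we now fix. Since $D\le N_s$ always holds, $q_s>0$ at this level.

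If $p\le8\rho$, then (6) forces $4g(s)>\rho$. Hence $s<7\sigma\le63\zeta^2L/\rho$.

Now let $p>8\rho$. A booking that raised the weight from $t$ to $t+w$ used a count of at least $s_0+t\ge t+w$. Likewise $s\ge\ell+1$. Since $g$ decreases and $\int_0^sg=4sg(s)$, (6) gives
$$s\big((1-\varepsilon)p-2\rho\big)-sg(s)\le N_s<D+q_s\le(\ell+1)\big((1+\varepsilon)p-3\rho\big)+16sg(s).$$
By the weighted arithmetic–geometric mean inequality, $17sg(s)\le\rho s+44\rho\sigma$. Therefore
$$s\big((1-\varepsilon)p-3\rho\big)\le(\ell+1)\big((1+\varepsilon)p-3\rho\big)+44\zeta^2L(p+\rho)/\rho .$$
Dividing by $(1-\varepsilon)p-3\rho\ge p/2$ and using $p+\rho\le9p/8$ proves (7). ∎

### A.2 Proof of Lemma 3

Monotonicity and $U(0)=0$ give $U\ge0$. Choose simple profiles $a_0,b_0$ such that $h(\lambda)=U(\lambda a_0+(1-\lambda)b_0)$ falls strictly below $\min\{h(0),h(1)\}$ somewhere.

Monotonicity and homogeneity show that $h$ is continuous on $(0,1)$, and that
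$$h(\lambda)\ge\max\{\lambda h(1),(1-\lambda)h(0)\}>0 .$$
Near both endpoints, $h$ thus exceeds one of its interior values, so it is not concave on $(0,1)$. For small $\eta>0$, neither is $h(\lambda)-\eta\lambda^2$. By continuity, this last function lies below its chord on some interval $[\lambda_0,\lambda_1]\subset(0,1)$.

On that interval, $h$ lies below its own chord by at least $\eta(\lambda-\lambda_0)(\lambda_1-\lambda)$. Let $a$ and $b$ be the two endpoint profiles, rescaled to have value $1$. The claim follows from homogeneity and $st/(s+t)\ge\min(s,t)/2$. ∎

### A.3 Proof of Theorem 4(ii)

Let $I$ be the largest integer with $4^I\le n/(10^4d)$. If $I<2$, the claim follows from $rd\ge n$, so assume $I\ge2$. Set
$$\eta=200r/n,\qquad a_i=2^{i+1}\eta,\qquad m_i=2^{i+4}d,\qquad\omega=1-a_I-\eta\ge3/4 .$$
Fix levels $x_1>\dots>x_I>1$ and put $x_{I+1}=0$. The objective
$$U(N)=N(1)+\omega\min_{i\le I}N(x_i)/a_i$$
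is concave. On a sample it equals $\min_i\sum_t\phi_i(X_t)$, where $\phi_i(x)=\mathbf 1\{x\ge1\}+\omega\mathbf 1\{x\ge x_i\}/a_i$.

Arm 1 always pays $1$, and arms $3,\dots,K$ pay $0$. Arm 2 has one of the laws $P,Q_1,\dots,Q_I$, and we use the same letters for the laws of the run. The law $P$ is supported on $\{x_1,\dots,x_{I+1}\}$, with $P([x_i,\infty))=a_i+\eta$ for $i\le I$. The law $Q_i$ is obtained from $P$ by moving mass $2\eta$ from $x_i$ to $x_{i+1}$. Consider a $(d,r,1/10)$-competitive strategy.

*Under $Q_i$, arm 2 must be abandoned early.* Here $u^*\ge n-r$, so success requires
$$\sum_{j\le T_2}\big(1-\phi_i(X_{2,j})\big)\le2d .$$
The summands have mean at least $2^{-i-2}$ and variance at most $4/a_i$. If success occurs with $T_2>m_i$, their running average deviates from its mean by at least $2^{-i-3}$ at some time after $m_i$. By Doob's inequality for reverse martingales, this has probability at most
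$$\frac{4/a_i}{m_i2^{-2i-6}}=\frac8{\eta d}\le0.04 .$$
Thus $Q_i(T_2\le m_i)\ge0.86$.

*Under $P$, it must not be.* Chebyshev's inequality and a union bound show that $N_{2,n}(x_i)-r\ge n(a_i+\eta/2)$ for all $i$, except with probability at most $64a_I/(n\eta^2)\le2^Id/n<1/2$. Hence
$$u^*\ge n-\frac{n\eta}2+\frac{\omega n\eta}{2a_I}\ge n+2^{-I-3}n .$$
Since $\mathbb E_P\phi_I\le2$, we have $\sum_{j\le m_I}\phi_I(X_{2,j})\le40m_I$ with probability at least $0.95$. If moreover $T_2\le m_I$, then $G^\pi\le n+d+40m_I<u^*$. Therefore $P(T_2\le m_I)\le0.15$.

*Change of measure.* Let $R_i$ be the likelihood ratio of $Q_i$ to $P$ on the first $m_i$ rewards of arm 2. We have $\chi^2(Q_i\|P)\le16\eta^2/a_i$, so $\mathbb E_PR_i^2\le e^{128\eta d}$. For $i\ne j$, the product of the perturbations $Q_i-P$ and $Q_j-P$ is nonpositive at every atom, so $\mathbb E_PR_iR_j\le1$.

The event $\{T_2\le m_i\}$ involves only the first $m_i$ rewards of arm 2. By the Cauchy–Schwarz inequality,
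$$0.86\le\frac1I\sum_iQ_i(T_2\le m_i)\le\mathbb E_P\Big[\mathbf 1\{T_2\le m_I\}\frac1I\sum_iR_i\Big]\le\sqrt{0.15\big(1+e^{128\eta d}/I\big)} .$$
It follows that $e^{128\eta d}\ge I$, that is, $25600\,rd/n\ge\log I$. This proves the claim. ∎
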